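\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Ran}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\allowdisplaybreaks

\title{A Short Proof of Corrected Physical Realizability
Conditions for Multi-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Duffaut Espinosa, Miao, Petersen,
Ugrinovskii and James on when a bilinear quantum stochastic differential
equation describes an open $n$-level system. As printed in 2012, the theorem
is false: two of its four conditions contain misprints, and for $n\ge 3$ a
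fifth condition is missing. A short, self-contained proof of the corrected
theorem is given for every $n\ge2$ and any number of fields, together with
the original formulas for the Hamiltonian and the coupling. The fifth
condition can be omitted if $n=2$, or if the equation is assumed to preserve
the commutation relations of $SU(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A state space model produced by a classical design method can, in principle,
always be built. In coherent quantum control \cite{Lloyd} the controller is
itself a quantum system, and a model can be built only if it comes from a
Hamiltonian and a coupling to external fields. Such a model is called
\emph{physically realizable}, and one would like to recognize it from its
coefficients.

Tests of this kind were obtained for linear systems in \cite{JNP} and for
two-level systems in \cite{TwoLevel}. For $n$-level systems,
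\cite[Theorem~2]{Source} proposes four conditions on a bilinear quantum
stochastic differential equation (QSDE). Its proof imports several identities
for the structure constants of $SU(n)$, develops fourteen formulas in three
lemmas, and then treats necessity and sufficiency by separate computations.
The sequel \cite{Preserve} restates the theorem unchanged and, by a further
computation, parametrizes the QSDEs that preserve both the commutation and the
anticommutation relations. The journal version is \cite{Journal}. Vladimirov
and Petersen \cite[Theorem~3.1]{VP} compute the QSDE of a given Hamiltonian
and coupling directly, for more general algebras, but that result does not
address the converse.

The statement printed in \cite{Source} cannot be proved. A factor $-\ii$ is
missing from its first condition and a sign from its third. More seriously,
its sufficiency argument takes every real antisymmetric matrix of order
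$n^2-1$ to come from a Hamiltonian, which is true only for $n=2$.
Examples~\ref{ex:misprint} and~\ref{ex:gap} below refute the two implications
as printed.

The contribution of this paper is a short proof of the corrected
equivalence, Theorem~\ref{th:main}, for the whole class of systems considered
in \cite{Source}. The output equation determines the coupling, so all that
remains to be decided is whether one matrix $E$ comes from a Hamiltonian. The
symmetric part of $E$ gives the fourth condition of \cite{Source}, and its
antisymmetric part gives the missing fifth one. Both directions are thus
obtained at once. The only tools are the product rule for commutators and the
trace of the map $X\mapsto MXN$, and no identity for the structure constants
is imported. Theorem~\ref{th:four} then recovers the four-condition statement,
with the misprints corrected, for $n=2$, and for every $n$ under the
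hypothesis that the commutation relations hold at all times.

Several ingredients are known. Self-adjoint coupling operators are used as in
\cite{VP}. Theorem~\ref{th:coeff} is a real form of
\cite[Theorem~1]{Source}; its correct sign and an equivalent expression for
the drift appear in \cite[Theorems~1 and~3]{Preserve}. The latter of these is
also the closest predecessor of Theorem~\ref{th:four}. The identities in
Lemma~\ref{le:product} are classical. Lemma~\ref{le:trace} expresses the fact
that a Lindblad generator with traceless couplings determines its traceless
Hamiltonian \cite{GKS,HS,KGL}. The end of the proof of Theorem~\ref{th:four}
is the textbook argument that derivations of a semisimple Lie algebra are
inner \cite[\S5.3]{Humphreys}. All of these are proved below. The text of
\cite{Journal} was not consulted. As summarized in \cite[Section~II]{GZP}, it
includes the parametrization of the drift by a Hamiltonian among its
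conditions, so no priority is claimed for the corrected criterion itself.

Section~\ref{sec:systems} describes the model, and Section~\ref{sec:prelim}
proves two short lemmas. Section~\ref{sec:PR} contains the theorems and the
counterexamples, and Section~\ref{sec:concl} concludes.

\section{Open Multi-Level Quantum Systems}\label{sec:systems}

Fix $n\ge2$ and $n_w\ge1$, and put $s=n^2-1$. The imaginary unit is $\ii$.
The adjoint of an operator is marked by $^*$ and the entrywise conjugate of a
numerical matrix by $^\#$. As usual, $[X,Z]=XZ-ZX$ and $\{X,Z\}=XZ+ZX$.

An open $n$-level system is specified by a Hamiltonian $\Ham=\Ham^*$ and
coupling operators $L_1,\dots,L_{n_w}$ in $\C^{n\times n}$. As in
\cite{Source}, the scattering matrix is the identity. The system is driven by
boson fields $W_1,\dots,W_{n_w}$ in the vacuum state, whose only nonzero
It\^o products are $dW_k\,dW_k^*=dt$. By \cite{HP}, there is a unitary process
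$U(t)$ such that $X(t)=U(t)^*(X\otimes I)U(t)$, for $X\in\C^{n\times n}$, and
the outputs $Y_k(t)=U(t)^*W_k(t)U(t)$ satisfy
\begin{align*}
dX&=\Lin(X)\,dt+\sum_k\big([X,L_k]\,dW_k^*+[L_k^*,X]\,dW_k\big),\\
dY_k&=L_k\,dt+dW_k,
\end{align*}
with all coefficients evolved to time $t$, where
\begin{equation}\label{eq:lindblad}
\Lin(X)=-\ii[X,\Ham]+\frac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).
\end{equation}

Introduce the quadratures $\bar W_{1k}=W_k+W_k^*$ and
$\bar W_{2k}=\ii(W_k^*-W_k)$, and likewise $\bar Y_{1k}$ and $\bar Y_{2k}$.
Write $L_k=\frac12(p_k+\ii q_k)$ with $p_k$ and $q_k$ self-adjoint. The
equations become
\begin{subequations}\label{eq:physical}
\begin{align}
dX&=\Lin(X)\,dt\nonumber\\
&\quad+\frac{\ii}{2}\sum_k\big([X,q_k]\,d\bar W_{1k}
   -[X,p_k]\,d\bar W_{2k}\big),\\
d\bar Y_{1k}&=p_k\,dt+d\bar W_{1k},\\
d\bar Y_{2k}&=q_k\,dt+d\bar W_{2k}.
\end{align}
\end{subequations}

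Let $\lambda_1,\dots,\lambda_s$ be the generalized Gell-Mann matrices. They
are self-adjoint and traceless, satisfy
$\Tr(\lambda_a\lambda_b)=2\delta_{ab}$, and together with $I$ form a basis of
$\C^{n\times n}$. The real \emph{structure constants} are defined by
$d_{abl}+\ii f_{abl}=\frac12\Tr(\lambda_a\lambda_b\lambda_l)$, so that
\begin{equation}\label{eq:table}
\lambda_a\lambda_b=\frac2n\delta_{ab}I+\sum_l(d_{abl}+\ii f_{abl})\lambda_l .
\end{equation}
Exchanging two factors conjugates $\Tr(\lambda_a\lambda_b\lambda_l)$. Hence
$d$ is totally symmetric and $f$ is totally antisymmetric.

The system variables form the column $x=(\lambda_1,\dots,\lambda_s)^T$. A
linear map $\Phi$ on $\C^{n\times n}$, such as multiplication by an operator,
is applied to $x$ entry by entry. Thus $\Phi(Mx)=M\Phi(x)$ for every numerical
matrix $M$ with $s$ columns. Scalars are identified with multiples of $I$.
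Following \cite{Source}, the Hamiltonian and the column of couplings are
\begin{equation}\label{eq:HL}
\Ham=\alpha x,\quad L=\Lambda x,\qquad
\alpha\in\re^{1\times s},\ \Lambda\in\C^{n_w\times s}.
\end{equation}

The models to be tested are the bilinear QSDEs
\begin{subequations}\label{eq:bilinear}
\begin{align}
dx&=(A_0+Ax)\,dt+\sum_{j,k}B_{jk}x\,d\bar W_{jk},\\
d\bar Y_{jk}&=c_{jk}x\,dt+d\bar W_{jk},
\end{align}
\end{subequations}
with initial values $x_a(0)=\lambda_a$. Here $j\in\{1,2\}$,
$k\in\{1,\dots,n_w\}$, $A_0\in\re^s$, $A,B_{jk}\in\re^{s\times s}$, and
$c_{jk}$ is row $k$ of a matrix $C_j\in\re^{n_w\times s}$.

\section{Notation and Preliminary Results}\label{sec:prelim}

\begin{definition}
For a row or column $\gamma$ with $s$ entries, the $s\times s$ matrices
$\Theta^\pm(\gamma)$ have entries
\[
\Theta^-(\gamma)_{ab}=\sum_l f_{abl}\gamma_l,\qquad
\Theta^+(\gamma)_{ab}=\sum_l d_{abl}\gamma_l .
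\]
Let $\Ran=\{\Theta^-(\gamma):\gamma\in\re^{1\times s}\}$, and let
$F_l=\Theta^-(e_l)$, where $e_l$ is the $l$-th unit row.
\end{definition}

The matrix $\Theta^-(\gamma)$ is antisymmetric and $\Theta^+(\gamma)$ is
symmetric. For a row $\gamma$, equation \eqref{eq:table} gives
\begin{subequations}\label{eq:brackets}
\begin{align}
[x,\gamma x]&=-2\ii\,\Theta^-(\gamma)x,\label{eq:comm}\\
\{x,\gamma x\}&=\frac4n\gamma^T+2\Theta^+(\gamma)x.\label{eq:anti}
\end{align}
\end{subequations}
If $\Theta^-(\gamma)=0$, then the traceless matrix $\gamma x$ commutes with
every matrix, so $\gamma=0$. Thus $\Theta^-$ is injective and $\dim\Ran=s$.

\begin{lemma}\label{le:product}
For $B\in\Ran$, any row $\gamma$, and either sign,
\begin{equation}\label{eq:product}
[\Theta^\pm(\gamma),B]=\Theta^\pm(\gamma B).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $B=\Theta^-(\beta)$. The map $X\mapsto\frac{\ii}{2}[X,\beta x]$ obeys the
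product rule, annihilates $I$, and sends $x$ to $Bx$. Applying it to
\eqref{eq:brackets} gives
\begin{align*}
B[x,\gamma x]+[x,\gamma Bx]&=-2\ii\,\Theta^-(\gamma)Bx,\\
B\{x,\gamma x\}+\{x,\gamma Bx\}&=2\Theta^+(\gamma)Bx.
\end{align*}
By \eqref{eq:brackets}, comparing the coefficients of $x$ yields
$B\Theta^\pm(\gamma)+\Theta^\pm(\gamma B)=\Theta^\pm(\gamma)B$.
\end{IEEEproof}

The second lemma is needed only to identify the Hamiltonian.

\begin{lemma}\label{le:trace}
If $\Ham$ and $L$ are as in \eqref{eq:HL} and $\Lin(x)=A_0+Ax$, then
$\Tr(AF_l)=2n\alpha_l$ for $l=1,\dots,s$.
\end{lemma}

\begin{IEEEproof}
The trace of the linear map $\Phi(X)=[\lambda_l,\Lin(X)]$ on $\C^{n\times n}$
is computed in two bases. Since $\Phi(I)=0$ and $\Phi(x)=2\ii AF_lx$ by
\eqref{eq:comm}, it equals $2\ii\Tr(AF_l)$.

In the basis of matrix units, $X\mapsto MXN$ is seen to have trace
$\Tr M\,\Tr N$. Hence $X\mapsto[\lambda_l,MXN]$ has trace
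\[
\Tr(\lambda_lM)\Tr N-\Tr M\,\Tr(N\lambda_l).
\]
Now $\Lin(X)=KX+XK^*+\sum_kL_k^*XL_k$, where
$K=\ii\Ham-\frac12\sum_kL_k^*L_k$. As $L_k$ and $\lambda_l$ are traceless,
the trace of $\Phi$ is $n\Tr\big(\lambda_l(K-K^*)\big)=4\ii n\alpha_l$.
\end{IEEEproof}

\section{Physical Realizability}\label{sec:PR}

\begin{definition}
System \eqref{eq:bilinear} is \emph{physically realizable} if, for some
$\Ham$ and $L$ of the form \eqref{eq:HL}, its state and output equations have
the same coefficients as \eqref{eq:physical} with $X=x$.
\end{definition}

Since $I,\lambda_1,\dots,\lambda_s$ is a basis, each pair $(\Ham,L)$
determines exactly one set of coefficient matrices. These are computed first.
Put
\begin{equation}\label{eq:G}
G=\frac12\sum_{j,k}B_{jk}\big(B_{jk}+\Theta^+(c_{jk})\big).
\end{equation}

\begin{theorem}\label{th:coeff}
For $\Ham$ and $L$ as in \eqref{eq:HL}, equations \eqref{eq:physical} with
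$X=x$ take the form \eqref{eq:bilinear} with
\begin{align*}
C_1&=\Lambda+\Lambda^\#, & C_2&=\ii(\Lambda^\#-\Lambda),\\
B_{1k}&=\Theta^-(c_{2k}), & B_{2k}&=-\Theta^-(c_{1k}),\\
A_0&=\frac1n\sum_{j,k}B_{jk}c_{jk}^T, & A&=G-2\Theta^-(\alpha).
\end{align*}
\end{theorem}

\begin{IEEEproof}
With these $C_1$ and $C_2$ one has $p_k=c_{1k}x$ and $q_k=c_{2k}x$, which
gives the output equation. Fix a field and omit its index $k$. By
\eqref{eq:comm}, the noise coefficients are
\[
\tfrac{\ii}{2}[x,q]=B_1x,\qquad -\tfrac{\ii}{2}[x,p]=B_2x.
\]
Therefore $[x,L]=(B_1+\ii B_2)x$ and $[L^*,x]=(B_1-\ii B_2)x$, and
\begin{align*}
&L^*[x,L]+[L^*,x]L\\
&\quad=B_1(L^*x+xL)+\ii B_2(L^*x-xL)\\
&\quad=B_1\big(B_1x+\tfrac12\{x,p\}\big)
      +B_2\big(B_2x+\tfrac12\{x,q\}\big)\\
&\quad=\sum_jB_j\Big(B_jx+\frac2nc_j^T+\Theta^+(c_j)x\Big),
\end{align*}
where the last step is \eqref{eq:anti}. Inserting this and
$-\ii[x,\Ham]=-2\Theta^-(\alpha)x$ into \eqref{eq:lindblad} gives $A_0$
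and $A$.
\end{IEEEproof}

The next result is the corrected form of \cite[Theorem~2]{Source}.

\begin{theorem}\label{th:main}
System \eqref{eq:bilinear} is physically realizable if and only if the
following hold:
\begin{enumerate}
\item[(i)] $\displaystyle A_0=\frac1n\sum_{j,k}B_{jk}c_{jk}^T$;
\smallskip
\item[(ii)] $B_{1k}=\Theta^-(c_{2k})$ for all $k$;
\smallskip
\item[(iii)] $B_{2k}=-\Theta^-(c_{1k})$ for all $k$;
\smallskip
\item[(iv)] $\displaystyle A+A^T+\sum_{j,k}B_{jk}B_{jk}^T
            =\frac n2\Theta^+(A_0)$;
\smallskip
\item[(v)] $\displaystyle A^T-A+\frac12\sum_{j,k}
            \{B_{jk},\Theta^+(c_{jk})\}\in\Ran$.
\end{enumerate}
The realization \eqref{eq:HL} is then unique, and is given by
\begin{equation}\label{eq:recover}
\Lambda=\frac12(C_1+\ii C_2),\qquad \alpha_l=\frac1{2n}\Tr(AF_l).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The formulas for $C_1$ and $C_2$ in Theorem~\ref{th:coeff} hold exactly when
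$\Lambda=\frac12(C_1+\ii C_2)$. By that theorem, the system is therefore
physically realizable if and only if (i)--(iii) hold and
\[
E:=A-G\in\Ran .
\]
Assume (i)--(iii). Then $B_{jk}^T=-B_{jk}$, so Lemma~\ref{le:product} gives
$[B_{jk},\Theta^+(c_{jk})]=\Theta^+(B_{jk}c_{jk}^T)$. By \eqref{eq:G}
and (i),
\begin{align*}
G+G^T&=-\sum_{j,k}B_{jk}B_{jk}^T+\frac n2\Theta^+(A_0),\\
G-G^T&=\frac12\sum_{j,k}\{B_{jk},\Theta^+(c_{jk})\}.
\end{align*}
Thus (iv) says that $E+E^T=0$, and (v) says that $E^T-E\in\Ran$. Since $\Ran$
is a linear space of antisymmetric matrices, the two together are equivalent
to $E\in\Ran$. The formula for $\alpha$ is Lemma~\ref{le:trace}.
\end{IEEEproof}

Formula \eqref{eq:recover} agrees with \cite[eq.~(24)]{Source}, which reads
$\alpha=\frac1{4n}\vect(A^T-A+S)^TF$. There $\vect$ stacks the columns of a
matrix, $F$ has columns $\vect(F_l)$, and
\[
S=\frac12\sum_k\big([B_{2k},\Theta^+(c_{2k})]-[B_{1k},\Theta^+(c_{1k})]\big).
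\]
Indeed, the commutator of an antisymmetric and a symmetric matrix is
symmetric, so $\Tr(S^TF_l)=0$. Entry $l$ of that formula is therefore
$\frac1{4n}\Tr\big((A-A^T)F_l\big)=\frac1{2n}\Tr(AF_l)$. In particular, the
Hamiltonian can be read from $A$ alone.

In two situations, four conditions are enough.

\begin{theorem}\label{th:four}
Suppose that $n=2$, or that the solution of \eqref{eq:bilinear} satisfies
\begin{equation}\label{eq:ccr}
[x_a(t),x_b(t)]=2\ii\sum_lf_{abl}\,x_l(t)
\end{equation}
for all $a,b$ and all $t\ge0$. Then \eqref{eq:bilinear} is physically
realizable if and only if conditions (i)--(iv) of Theorem~\ref{th:main} hold.
\end{theorem}

\begin{IEEEproof}
Necessity is part of Theorem~\ref{th:main}. Assume (i)--(iv). It must be
shown that the antisymmetric matrix $E=A-G$ lies in $\Ran$. For $n=2$ this is
immediate, since $\Ran$ and the space of real antisymmetric $3\times3$
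matrices both have dimension~$3$.

Now assume \eqref{eq:ccr}, with products understood in the usual weak sense
of \cite{HP}. Take the vacuum expectation over the fields, which removes the
stochastic integrals, and differentiate at $t=0$. With $g=A_0+Ax$, the
quantum It\^o formula gives
\[
[g_a,\lambda_b]+[\lambda_a,g_b]+\Gamma_{ab}-\Gamma_{ba}
 =2\ii\sum_lf_{abl}\,g_l,
\]
where the It\^o correction
\[
\Gamma_{ab}=\sum_k\big((B_{1k}-\ii B_{2k})x\big)_a
                  \big((B_{1k}+\ii B_{2k})x\big)_b
\]
does not involve $A$. The same identity holds with $A$ replaced by $G$. This
is because, by Theorem~\ref{th:coeff} with $\alpha=0$, the modified system
evolves by unitary conjugation and so also satisfies \eqref{eq:ccr}. Subtract
the two identities, multiply by the entries $\gamma_b$ of a real row, and sum
over $b$. The result is
\[
E[x,\gamma x]+[x,\gamma Ex]=-2\ii\,\Theta^-(\gamma)Ex,
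\]
which by \eqref{eq:comm} means
\begin{equation}\label{eq:derivation}
[\Theta^-(\gamma),E]=\Theta^-(\gamma E).
\end{equation}

By Lemma~\ref{le:product}, every element of $\Ran$ satisfies
\eqref{eq:derivation}, and $\Ran$ is closed under commutators. Let $E_0$ be
the component of $E$ orthogonal to $\Ran$ for the inner product $\Tr(M^TN)$.
Then $E_0$ satisfies \eqref{eq:derivation} too. For
$N=\Theta^-(\gamma E_0)\in\Ran$, it follows that
\[
\Tr(N^2)=\Tr\big([\Theta^-(\gamma),E_0]N\big)
        =\Tr\big(E_0[N,\Theta^-(\gamma)]\big)=0 .
\]
Since $N$ is real and antisymmetric, $N=0$. As $\Theta^-$ is injective,
$\gamma E_0=0$ for every $\gamma$. Hence $E_0=0$ and $E\in\Ran$.
\end{IEEEproof}

It remains to show that the changes made to \cite[Theorem~2]{Source} are
needed. That statement consists of (ii), (iv) and
\begin{align*}
&\text{(i$'$)} && A_0=\frac1n\sum_k(\ii B_{1k}+B_{2k})(c_{1k}+\ii c_{2k})^T,\\
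&\text{(iii$'$)} && B_{2k}=\Theta^-(c_{1k}).
\end{align*}
The antisymmetry of $f$ gives $\Theta^-(\gamma)\gamma^T=0$ for every row
$\gamma$. Under (ii) and (iii), condition (i) is therefore (i$'$) with its
right side multiplied by $-\ii$.

\begin{example}[The printed conditions are not necessary]\label{ex:misprint}
Conditions (ii) and (iii$'$) give
$\ii B_{1k}+B_{2k}=\Theta^-(c_{1k}+\ii c_{2k})$, so (i$'$) forces $A_0=0$.
Take one field, $\Ham=0$ and $L=\frac12(\lambda_a+\ii\lambda_b)$, where
$[\lambda_a,\lambda_b]\neq0$. By Theorem~\ref{th:coeff}, this physical system
has $(A_0)_l=\frac2nf_{abl}$, and so $A_0\ne0$.
\end{example}

\begin{example}[Four conditions are not sufficient]\label{ex:gap}
Let $n\ge3$. Up to sign, two of the generators are
\begin{align*}
\lambda_a&=\operatorname{diag}(1,-1,0,\dots,0),\\
\lambda_b&=\tfrac1{\sqrt3}\operatorname{diag}(1,1,-2,0,\dots,0).
\end{align*}
Set $A_{ab}=1$ and $A_{ba}=-1$. Let the other entries of $A$, and all of
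$A_0$, $B_{jk}$ and $C_j$, be zero. Then (i)--(iv), (i$'$) and (iii$'$) all
hold. However, $x_a(t)=\lambda_a\cos t+\lambda_b\sin t$ has operator norm $1$
at $t=0$ and $2/\sqrt3$ at $t=\pi/2$. Unitary conjugation preserves norms, so
the system is not physically realizable.
\end{example}

The failure is not confined to uncoupled systems. For any $C_1$ and $C_2$,
the proof of Theorem~\ref{th:main} shows that (i)--(iv) allow every real
antisymmetric $E$, whereas realizability requires $E\in\Ran$. Condition (v)
thus adds exactly $s(s-1)/2-s=s(s-3)/2$ independent linear equations on $A$.
This number is $0$ for $n=2$ and $20$ for $n=3$.

\section{Conclusions}\label{sec:concl}

A bilinear QSDE for an $n$-level system was shown to be physically realizable
exactly when five explicit conditions hold. Three of them express $A_0$ and
the noise matrices through the output matrices. The other two are the
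symmetric and antisymmetric parts of the single requirement $A-G\in\Ran$. With
two misprints corrected, the four conditions of \cite{Source} are always
necessary. They are sufficient if $n=2$ or if the commutation relations are
preserved, but not in general for $n\ge3$.

\end{document}
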